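\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{label=(\roman*)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bu}{\mathbf u}
\newcommand{\bw}{\mathbf w}
\newcommand{\br}{\mathbf r}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
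\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{\bfseries The exact smoothness requirements of distributed proximal splitting with linesearch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which convex functions can serve as smooth terms for PG-EXTRA with a backtracking linesearch. The method converges for all nonsmooth terms if and only if each smooth term is essentially smooth and has a locally Lipschitz gradient on the interior of its domain. Sufficiency covers Poisson likelihoods, log-determinants and entropies on their natural domains. Necessity holds for each individual function, and for every choice of stepsizes that the linesearch conditions allow. Without nonsmooth terms the answer is different: under standard backtracking parameters, a modulus of continuity $\omega$ for the gradients guarantees convergence if and only if $\liminf_{s\downarrow0}\omega(s)/\sqrt s=0$. The critical H\"older exponent is therefore $1/2$. Finally, one additional scalar in the linesearch test makes essential smoothness alone necessary and sufficient.
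\end{abstract}

\paragraph{Keywords:} Backtracking linesearch, distributed optimisation, essential smoothness, H\"older gradients, primal-dual algorithm.

\paragraph{Mathematics Subject Classification (MSC 2020):} 90C25, 68W15, 49M27, 65K05.

\section{Introduction}

We study the problem
\begin{equation}\label{problem}
\min_{x\in\R^d}\ \sum_{i=1}^n\big(f_i(x)+h_i(x)\big),
\end{equation}
shared by $n\ge2$ agents on a connected graph. The proper lower semicontinuous convex functions $f_i$ and $h_i$ are known only to agent $i$. The first is accessed through its proximity operator. The second is differentiable on $\Omega_i=\inte\dom h_i$, and is accessed through its values and gradients.

A standard method for \eqref{problem} is PG-EXTRA \cite{Shi}, whose stepsize depends on global Lipschitz constants of the $\nabla h_i$. Building on the primal-dual linesearch of Malitsky and Pock \cite{MP}, Atenas, Dao and Tam \cite{ADT} replaced these constants by backtracking. For a mixing matrix $W$ and a parameter $\beta>0$, their iteration reads
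\begin{equation}\label{intro-it}
\left\{\begin{aligned}
w_i^k&=\tfrac12\Big(x_i^k-\textstyle\sum_jW_{ij}x_j^k\Big),\qquad u_i^k=u_i^{k-1}+\tau_{k-1}w_i^k,\\
x_i^{k+1}&=\prox_{\beta\tau_kf_i}\big(x_i^k-\beta\tau_k[\nabla h_i(x_i^k)+u_i^k+\tau_kw_i^k]\big),
\end{aligned}\right.
\end{equation}
where $\tau_k$ is reduced until a descent inequality for the $h_i$ holds. They prove convergence when each $h_i$ is real-valued with locally Lipschitz gradient. Local Lipschitz continuity also underlies the adaptive methods of \cite{LTSP,CKS,ADTT}.

There are two reasons to doubt that this hypothesis describes the true scope of \eqref{intro-it}. First, the Kullback--Leibler and log-determinant losses that motivate \cite{ADT} are not real-valued. For the proximal-gradient method, such losses are treated in \cite{Salzo,BLN} by assuming that sublevel sets of the objective avoid the boundary of the domain. That assumption fails for entropies, and \eqref{intro-it} is not a descent method. Second, the proximal-gradient method with backtracking needs no Lipschitz condition at all \cite{BN,Salzo}. Primal-dual methods are more fragile, because summable stepsizes freeze the dual variable. This was shown recently by Atenas, Brice\~no-Arias, Guerrero and Rold\'an \cite{ABGR} for a different scheme, which has an extra forward step. They give examples in which a purely primal test fails, and restore convergence by adding a dual displacement to the test. Their forward operator must be continuous on a closed set onto which the iterates are projected. Their examples leave open which functions cause failure.

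We answer these questions for \eqref{intro-it} with three equivalences, each valid on every network.
\begin{enumerate}[(A)]
\item Fix $h_1,\dots,h_n$ with $\Omega_1=\dots=\Omega_n$. The method converges for all $f_1,\dots,f_n$ if and only if each $h_i$ is essentially smooth and $\nabla h_i$ is locally Lipschitz on $\Omega_i$ (Theorem~\ref{th:main}). If local Lipschitz continuity fails at one point, there is a problem on which every sequence of stepsizes allowed by the linesearch conditions is summable and misses the solution.
\item Let all $f_i$ vanish. With standard backtracking parameters, the method converges for all gradients with modulus of continuity $\omega$ if and only if $\liminf_{s\downarrow0}\omega(s)/\sqrt s=0$ (Theorem~\ref{th:half}).
\item Add to the test a dual term in the spirit of \cite{ABGR}, at the cost of one scalar sum per iteration. Then the condition in (A) reduces to essential smoothness (Theorem~\ref{th:main}).
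\end{enumerate}
The sufficiency parts allow different domains $\Omega_i$, and the agents need not know a common feasible point.

Section~\ref{s:prelim} fixes notation. Section~\ref{s:pd} proves the convergence results behind (A) and (C) for general min-max problems. Section~\ref{s:dist} returns to \eqref{problem} and proves the three equivalences. Section~\ref{s:ex} contains examples, and Section~\ref{s:end} concludes.

\section{Preliminaries}\label{s:prelim}

\subsection{Notation and convex analysis}

All spaces are finite-dimensional Hilbert spaces. We write $\Gamma_0(\mathcal V)$ for the proper lower semicontinuous (lsc) convex functions on $\mathcal V$, $\phi^*$ for the conjugate of $\phi$, and $\iota_C$ for the indicator function of $C$. Let $\mathcal D(\mathcal V)$ consist of those $H\in\Gamma_0(\mathcal V)$ for which $\Omega=\inte\dom H$ is nonempty and $H$ is differentiable on $\Omega$. Then $\nabla H$ is continuous on $\Omega$ \cite[Theorem~25.5]{Roc}. For $v,v'\in\Omega$, convexity gives
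\begin{equation}\label{bregman}
0\le D_H(v',v):=H(v')-H(v)-\ip{\nabla H(v)}{v'-v}\le\|\nabla H(v')-\nabla H(v)\|\,\|v'-v\|.
\end{equation}
A function $H\in\mathcal D(\mathcal V)$ is \emph{essentially smooth} if $\|\nabla H(v^j)\|\to\infty$ whenever $(v^j)\subseteq\Omega$ converges to a boundary point of $\Omega$. This holds trivially when $\Omega=\mathcal V$.

\begin{lemma}[{\cite[Theorems~26.1, 23.8 and~23.3]{Roc}}]\label{l:roc}
Let $H\in\mathcal D(\mathcal V)$ and $F,Q\in\Gamma_0(\mathcal V)$.
\begin{enumerate}
\item $H$ is essentially smooth if and only if $\partial H(v)=\varnothing$ for all $v\notin\Omega$.
\item If $\Omega\cap\dom F\ne\varnothing$, then $\partial(F+H)=\partial F+\partial H$.
\item If $v\in\dom Q$ and $\partial Q(v)=\varnothing$, then $Q'(v;z-v)=-\infty$ for all $z\in\ri\dom Q$.
\end{enumerate}
\end{lemma}

\begin{lemma}[{\cite[Lemmas~3.1 and~3.2]{BLN}}]\label{l:prox}
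Let $F\in\Gamma_0(\mathcal V)$, $v\in\dom F$ and $g\in\mathcal V$, and put $\ell(t)=\|\prox_{tF}(v+tg)-v\|$ for $t>0$. Then $\ell(t)$ is nondecreasing, $\ell(t)/t$ is nonincreasing, and $\ell(t)\to0$ as $t\downarrow0$.
\end{lemma}

\subsection{Distributed optimisation}\label{ss:prelim-dist}

Let $\bx\in\R^{n\times d}$ have rows $x_1^\top,\dots,x_n^\top$, and put $f(\bx)=\sum_if_i(x_i)$ and $h(\bx)=\sum_ih_i(x_i)$. We say that $\bx$ is in \emph{consensus} if its rows agree. A \emph{mixing matrix} is a symmetric $W\in\R^{n\times n}$ whose off-diagonal entries vanish outside the edges of the graph, with $\ker(I-W)=\R\mathbf 1$ and $-I\prec W\preceq I$. We fix one and set $U=((I-W)/2)^{1/2}$, so that $U\bx=0$ exactly when $\bx$ is in consensus. The Lagrangian of \eqref{problem} is
\begin{equation}\label{lagr}
f(\bx)+h(\bx)+\ip{U\by}{\bx}.
\end{equation}
We call \eqref{problem} \emph{regular} if $0\in\sum_i(\partial f_i(\hat x)+\nabla h_i(\hat x))$ for some $\hat x\in\bigcap_i\Omega_i$. The range of $U$ consists of the matrices whose rows sum to zero, so \eqref{lagr} then has a saddle point. At any saddle point, $\bx$ is in consensus and its rows solve \eqref{problem}. We call a matrix with these two properties a \emph{consensus solution}.

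\section{Proximal splitting with linesearch on open domains}\label{s:pd}

This section concerns the problem
\begin{equation}\label{minmax}
\min_{u\in\mathcal U}\max_{v\in\mathcal V}\ \ip{Ku}{v}+G(u)-F(v)-H(v).
\end{equation}
Throughout the section, $K\colon\mathcal U\to\mathcal V$ is linear, $G\in\Gamma_0(\mathcal U)$, $F\in\Gamma_0(\mathcal V)$, and $H\in\mathcal D(\mathcal V)$ is essentially smooth. Put $\Phi=F+H$. We assume that \eqref{minmax} has a saddle point, that is, a pair with $-K^*\hat v\in\partial G(\hat u)$ and $K\hat u\in\partial\Phi(\hat v)$. Each saddle point defines the nonnegative functions
\[
P(u)=G(u)-G(\hat u)+\ip{K^*\hat v}{u-\hat u},\qquad Q(v)=\Phi(v)-\Phi(\hat v)-\ip{K\hat u}{v-\hat v}.
\]

\subsection{Primal-dual algorithm with admissible stepsizes}

Fix $\beta,\tau_0,\bar\tau,\delta_K,\delta_L>0$ and $\delta_D\in[0,1)$ with $\delta_K+\delta_L<1$ and $\beta\bar\tau^2\|K\|^2\le\delta_K$. Starting from $u^0\in\mathcal U$ and $v^1\in\Omega\cap\dom F$, define for $k\ge1$
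\begin{equation}\label{iteration}
\left\{\begin{aligned}
u^k&=\prox_{\tau_{k-1}G}(u^{k-1}-\tau_{k-1}K^*v^k),& p^k&=(u^k-u^{k-1})/\tau_{k-1},\\
v^k(t)&=\prox_{\beta tF}\big(v^k+\beta t[K(u^k+tp^k)-\nabla H(v^k)]\big),& v^{k+1}&=v^k(\tau_k).
\end{aligned}\right.
\end{equation}
Write $\bar u^k=u^k+\tau_kp^k$, $\Delta^k=v^{k+1}-v^k$, $\pi_k=\min\{1,\|p^k\|^2\}$, $\theta_k=\tau_k/\tau_{k-1}$ and $\theta_0=1$. A trial stepsize $t>0$ \emph{passes the test} at iteration $k$ if
\begin{equation}\label{test}
v^k(t)\in\Omega\quad\text{and}\quad tD_H(v^k(t),v^k)\le\frac{\delta_L}{2\beta}\|v^k(t)-v^k\|^2+\frac{\delta_D}{2}t^2\pi_k.
\end{equation}
Otherwise it is \emph{rejected}. For $\delta_D=0$ and $\Omega=\mathcal V$, this is the test of \cite{ADT}.

\begin{definition}[Admissible stepsizes]
A sequence $(\tau_k)$ is \emph{admissible} if, for all $k\ge1$, $\tau_k$ passes the test and $\tau_k\le\min\{\bar\tau,\tau_{k-1}\sqrt{1+\theta_{k-1}}\}$.
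\end{definition}

By induction, admissible stepsizes satisfy $\theta_k\le(1+\sqrt5)/2$. In the rest of this subsection, $(\tau_k)$ is admissible. The optimality condition for $v^{k+1}$, the convexity of $H$ and \eqref{test} give, for all $v\in\dom\Phi$,
\begin{multline}\label{basic}
\Phi(v^{k+1})-\Phi(v)-\ip{K\bar u^k}{v^{k+1}-v}\\
\le\frac{\|v^k-v\|^2-\|v^{k+1}-v\|^2-(1-\delta_L)\|\Delta^k\|^2}{2\beta\tau_k}+\frac{\delta_D}{2}\tau_k\pi_k.
\end{multline}
The first lemma adapts the energy estimate of \cite{MP} and \cite[Lemma~3.2]{ADT}. It involves the residual
\[
R_k=\|p^k\|+\|\Delta^k\|/\tau_k.
\]

\begin{lemma}[Energy decrease]\label{l:energy}
For every saddle point, the sequence
\[
\varphi_k=\tau_k\theta_kP(u^{k-1})+\tfrac12\|u^k-\hat u\|^2+\tfrac1{2\beta}\|v^k-\hat v\|^2\qquad(k\ge2)
\]
is nonincreasing. Moreover, $\sum_k\tau_kQ(v^{k+1})<\infty$, $\sum_k\tau_k^2R_k^2<\infty$, and $(u^k)$, $(\bar u^k)$ and $(v^k)$ are bounded.
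\end{lemma}

\begin{proof}
Put $g^k=p^k+K^*(v^k-\hat v)$, so that $-g^k\in\partial P(u^k)$. Then
\begin{gather*}
P(u^{k+1})\le\ip{g^{k+1}}{\hat u-u^{k+1}},\qquad P(u^k)-P(u^{k+1})\le\ip{g^k}{u^{k+1}-u^k},\\
\theta_k\big(P(u^k)-P(u^{k-1})\big)\le\ip{g^k}{u^k-\bar u^k}.
\end{gather*}
Adding these and multiplying by $\tau_k$ bounds $\tau_k(1+\theta_k)P(u^k)-\tau_k\theta_kP(u^{k-1})$ by
\begin{multline*}
\ip{u^{k+1}-u^k}{\hat u-u^{k+1}}+\ip{\bar u^k-u^k}{u^{k+1}-\bar u^k}\\
+\tau_k\ip{K^*\Delta^k}{\bar u^k-u^{k+1}}-\tau_k\ip{K(\bar u^k-\hat u)}{v^{k+1}-\hat v}.
\end{multline*}
The first two terms sum to $\frac12(\|u^k-\hat u\|^2-\|u^{k+1}-\hat u\|^2-\tau_k^2\|p^k\|^2-\|u^{k+1}-\bar u^k\|^2)$. The third is at most $\frac{\delta_K}{2\beta}\|\Delta^k\|^2+\frac12\|u^{k+1}-\bar u^k\|^2$. Add $\tau_k$ times \eqref{basic} with $v=\hat v$, and use $\tau_{k+1}\theta_{k+1}\le\tau_k(1+\theta_k)$, to obtain
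\[
\varphi_{k+1}\le\varphi_k-\tau_kQ(v^{k+1})-\frac{1-\delta_K-\delta_L}{2\beta}\|\Delta^k\|^2-\frac{1-\delta_D}{2}\tau_k^2\|p^k\|^2.
\]
All claims follow.
\end{proof}

\begin{lemma}[Convergence criterion]\label{l:crit}
If $\liminf_kR_k=0$, then $(u^k,v^k)$ converges to a saddle point. This is the case whenever $\tau_k\not\to0$.
\end{lemma}

\begin{proof}
Take a subsequence along which $R_k\to0$ and $(u^k,v^k)$ converges, say to $(\hat u,\hat v)$. Along it, $(\bar u^k,v^{k+1})$ has the same limit. From $-p^k-K^*v^k\in\partial G(u^k)$ we get $-K^*\hat v\in\partial G(\hat u)$. For fixed $v$, the right-hand side of \eqref{basic} is $O(R_k)$, so lower semicontinuity gives $K\hat u\in\partial\Phi(\hat v)$. Thus $(\hat u,\hat v)$ is a saddle point, and we use it to define $P$, $g^k$ and $\varphi_k$.

Along the subsequence, $0\le P(u^k)\le\ip{g^k}{\hat u-u^k}\to0$. Since $\hat u=\prox_{\tau_kG}(\hat u-\tau_kK^*\hat v)$, also $\|u^{k+1}-\hat u\|\le\|u^k-\hat u\|+\bar\tau\|K\|\|v^{k+1}-\hat v\|\to0$. Hence $\varphi_{k+1}\to0$ along the subsequence, and $\varphi_k\to0$ by monotonicity. The last claim follows from $\tau_kR_k\to0$.
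\end{proof}

The next lemma shows that the iterates cannot approach the boundary of $\Omega$, even when $H$ is finite there and the stepsizes are summable. Its second case uses limiting directions of Fej\'er monotone sequences, a device studied in \cite{BKW}.

\begin{lemma}[Separation from the boundary]\label{l:compact}
There are $r>0$ and a compact convex set $C\subseteq\Omega$ containing the ball of radius $r$ around every $v^k$.
\end{lemma}

\begin{proof}
Since $(v^k)$ is bounded and $\Omega$ is open and convex, it suffices to show that every cluster point lies in $\Omega$. Fix a saddle point. By Lemma~\ref{l:roc}(i)--(ii), $\dom\partial Q\subseteq\Omega$. Put $M=\sup_k\|K(\bar u^k-\hat u)\|$, $c=\beta M^2+\frac12$ and $a_k=Q(v^k)$. Taking $v=v^k$ in \eqref{basic} gives
\begin{equation}\label{almost}
a_{k+1}-a_k\le M\|\Delta^k\|-\frac{\|\Delta^k\|^2}{2\beta\tau_k}+\frac{\tau_k}2\le c\tau_k-\frac{\|\Delta^k\|^2}{4\beta\tau_k}.
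\end{equation}

\emph{Case 1: $\sum_k\tau_k=\infty$.} We have $a_{k+1}^2-a_k^2\le2a_{k+1}(a_{k+1}-a_k)\le2c\tau_ka_{k+1}$. The right-hand side is summable by Lemma~\ref{l:energy}, so $(a_k)$ converges. Its limit is $0$, because $\sum_k\tau_k=\infty$. Thus every cluster point minimises $Q$ and lies in $\dom\partial Q$.

\emph{Case 2: $\sum_k\tau_k<\infty$.} By \eqref{almost}, $(a_k)$ is bounded and $\sum_k\|\Delta^k\|^2/\tau_k<\infty$. The Cauchy--Schwarz inequality gives $\sum_k\|\Delta^k\|<\infty$, so $v^k\to\bar v\in\dom Q$. Suppose $\bar v\notin\Omega$. Then $v^k\ne\bar v$ for all $k$. Let $\xi$ be a cluster point of the unit vectors $(v^k-\bar v)/\|v^k-\bar v\|$.

Take $z\in\ri\dom Q$. By Lemma~\ref{l:roc}(iii), some point $z'=\bar v+s(z-\bar v)$ with $s>0$ satisfies $Q(z')+M\|z'-\bar v\|<Q(\bar v)$. Since $Q$ is lsc and $\tau_k\to0$, for large $k$ we have
\[
Q(v^{k+1})-Q(z')-M\|v^{k+1}-z'\|\ge\tau_k/2.
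\]
Then \eqref{basic} with $v=z'$ shows that $\|v^k-z'\|$ is eventually nonincreasing. Hence $\|\bar v-z'\|\le\|v^k-z'\|$ for large $k$, that is, $2\ip{v^k-\bar v}{z'-\bar v}\le\|v^k-\bar v\|^2$. It follows that $\ip{\xi}{z-\bar v}\le0$. By density this holds for all $z\in\dom Q$, and in particular for every $z=v^k$. Normalising and passing to the limit gives $\|\xi\|^2\le0$, a contradiction.
\end{proof}

\subsection{A backtracking procedure}

Algorithm~\ref{a:pd} selects admissible stepsizes, provided that its inner loop terminates.

\begin{algorithm}[htb]
\caption{Primal-dual algorithm with backtracking for \eqref{minmax}.\label{a:pd}}
Choose $u^0\in\mathcal U$, $v^1\in\Omega\cap\dom F$, $\rho\in(0,1)$ and $\gamma\in(0,1]$\;
\For{$k=1,2,\dots$}{
Compute $u^k$ and $p^k$ from \eqref{iteration}\;
Choose $\alpha_k\in[1,\sqrt{1+\gamma\theta_{k-1}}]$ and set $t=\min\{\bar\tau,\alpha_k\tau_{k-1}\}$\;
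\lWhile{\eqref{test} fails}{$t\leftarrow\rho t$}
Set $\tau_k=t$ and $v^{k+1}=v^k(t)$\;
}
\end{algorithm}

Suppose that $t$ is rejected although $v^k(t)\in\Omega$. Then \eqref{bregman} yields
\begin{equation}\label{reject}
\frac{\delta_L}{\beta}g^2+\delta_D\pi_k<2Eg,\quad\text{where}\quad g=\frac{\|v^k(t)-v^k\|}{t},\quad E=\|\nabla H(v^k(t))-\nabla H(v^k)\|.
\end{equation}
In particular, $0<g<2\beta E/\delta_L$. If $E\le Ltg$, then $t>\delta_L/(2\beta L)$.

\begin{theorem}[Primal-dual convergence]\label{th:pd}
Suppose that $\nabla H$ is locally Lipschitz on $\Omega$, or that $\delta_D>0$. Then every linesearch in Algorithm~\ref{a:pd} terminates, and $(u^k,v^k)$ converges to a saddle point of \eqref{minmax}. In the locally Lipschitz case, $\inf_k\tau_k>0$.
\end{theorem}

\begin{proof}
Fix $k$. By Lemma~\ref{l:prox} and nonexpansiveness of the proximity operator, $v^k(t)\to v^k$ as $t\downarrow0$. If all trials were rejected, \eqref{reject} would hold along $t\to0$, with $E\to0$. This is impossible in the locally Lipschitz case. If $\delta_D>0$, it forces $g\to0$ and $p^k=0$. But for $p^k=0$, Lemma~\ref{l:prox} shows that the positive quantity $g$ cannot decrease as $t$ decreases. So the linesearch terminates.

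Let $\mathcal K$ be the set of iterations with a rejection. For $k\notin\mathcal K$ with $k\ge2$, we have $\tau_k\ge\tau_{k-1}$. If $\mathcal K$ is finite, then $\inf_k\tau_k>0$ and Lemma~\ref{l:crit} applies. Otherwise let $k\to\infty$ in $\mathcal K$, and consider the rejected trial $t=\tau_k/\rho$. The point $\tilde v=\prox_{\beta tF}(v^k+\beta t[K\bar u^k-\nabla H(v^k)])$ satisfies
\begin{equation}\label{compare}
\|\Delta^k\|\le\|\tilde v-v^k\|\le\|\Delta^k\|/\rho,\qquad\|v^k(t)-\tilde v\|\le\beta t(t-\tau_k)\|Kp^k\|=t\cdot o(1),
\end{equation}
by Lemmas~\ref{l:prox} and~\ref{l:energy}. Hence $v^k(t)-v^k\to0$. For large $k$, both points lie in the set $C$ of Lemma~\ref{l:compact}, and \eqref{reject} holds.

If $\nabla H$ is locally Lipschitz, it has a Lipschitz constant $L>0$ on $C$. Then $\tau_k>\rho\delta_L/(2\beta L)$ for large $k\in\mathcal K$, so $\inf_k\tau_k>0$. If $\delta_D>0$, uniform continuity on $C$ gives $E\to0$, whence $g\to0$ and $p^k\to0$. By \eqref{compare}, $\|\Delta^k\|/\tau_k\le(g+o(1))/\rho\to0$. In both cases Lemma~\ref{l:crit} applies.
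\end{proof}

\begin{remark}\label{r:fb}
For $K=0$ and $G=0$ we have $p^k=0$, so $\delta_D$ plays no role. Theorem~\ref{th:pd} then shows that the ordinary proximal-gradient method with this backtracking converges for every essentially smooth $H$. No assumption on sublevel sets, as in \cite{Salzo,BLN}, is needed.
\end{remark}

\section{The distributed algorithm and its exact scope}\label{s:dist}

\subsection{The algorithm and the main theorem}

Following \cite[Section~4.1]{ADT}, apply \eqref{iteration} to \eqref{lagr} with $u=\by$, $v=\bx$, $K=-U$, $G=0$, $F=f$, $H=h$ and $\by^0=0$. In terms of $\bu^k=U\by^k$ and $\bw^k=\frac12(I-W)\bx^k$, we obtain $\bu^0=0$ and
\begin{equation}\label{dist}
\bu^k=\bu^{k-1}+\tau_{k-1}\bw^k,\qquad\bx^k(t)=\prox_{\beta tf}\big(\bx^k-\beta t[\nabla h(\bx^k)+\bu^k+t\bw^k]\big),
\end{equation}
which is \eqref{intro-it}. The test \eqref{test} asks that $x_i^k(t)\in\Omega_i$ for all $i$ and that
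\begin{equation}\label{dtest}
\sum_{i=1}^n\Big[tD_{h_i}(x_i^k(t),x_i^k)-\frac{\delta_L}{2\beta}\|x_i^k(t)-x_i^k\|^2\Big]\le\frac{\delta_D}2t^2\min\Big\{1,\sum_{i=1}^n\ip{x_i^k}{w_i^k}\Big\}.
\end{equation}
We call this instance of Algorithm~\ref{a:pd} the \emph{distributed algorithm}. For $\delta_D=0$ it is the method of \cite{ADT} with summation over agents. A \emph{starting point} is any $\bx^1$ with $x_i^1\in\Omega_i\cap\dom f_i$ for all $i$. We say that the algorithm \emph{succeeds} if every linesearch terminates and $(\bx^k)$ converges to a consensus solution. Theorem~\ref{th:pd} gives the following.

\begin{corollary}\label{c:dist}
Let \eqref{problem} be regular and every $h_i$ essentially smooth. Suppose that every $\nabla h_i$ is locally Lipschitz on $\Omega_i$, or that $\delta_D>0$. Then the distributed algorithm succeeds from every starting point.
\end{corollary}

Our main theorem says that no function can be added to these classes.

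\begin{theorem}[Characterisation of convergence]\label{th:main}
Fix $W$ and the parameters of the algorithm. Let $h_1,\dots,h_n\in\mathcal D(\R^d)$ satisfy $\Omega_1=\dots=\Omega_n=\Omega$. If $\delta_D=0$, the following are equivalent.
\begin{enumerate}[(a)]
\item For all $f_1,\dots,f_n\in\Gamma_0(\R^d)$ making \eqref{problem} regular, and every starting point, the distributed algorithm succeeds.
\item For all such $f_1,\dots,f_n$ and every starting point, there exist admissible stepsizes for which $(\bx^k)$ converges to a consensus solution.
\item Every $h_i$ is essentially smooth, and every $\nabla h_i$ is locally Lipschitz on $\Omega$.
\end{enumerate}
If $\delta_D>0$, each of (a) and (b) is equivalent to essential smoothness of every $h_i$.
\end{theorem}

\subsection{Necessity of local Lipschitz continuity}

The main task is to turn an arbitrary failure of Lipschitz continuity into a failure of the method. Large curvature may be confined to small, widely separated sets, between which the stepsize can recover. We first join such sets by an almost straight polygonal path. We then design $f_1$ so that agent~1 has to follow this path.

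\begin{lemma}[A path of large curvature]\label{l:path}
Let $H\in\mathcal D(\R^d)$ with $0\in\Omega$, and suppose that $\nabla H$ is not Lipschitz on any neighbourhood of $0$. There is a unit vector $e$ with the following property. For every integer $N\ge2$ and every nonincreasing positive sequence $\eps_m\to0$, there are segments $S_m=[z_m,z_{m+1}]\subseteq\Omega$, $m\ge1$, with $z_{m+1}=z_m+\ell_me_m$, $\ell_m>0$ and $\|e_m\|=1$, such that:
\begin{enumerate}
\item $\|z_m\|\le\eps_m$ and $\|e_m-e\|\le\eps_m$;
\item if $m'\ge m+2$ and $\{m,\dots,m'\}$ contains no multiple of $N$, then
\[
D_H(x',x)>\|x'-x\|^2/\eps_m\qquad\text{for all }x\in S_m,\ x'\in S_{m'}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L(b)\in[0,\infty]$ be the infimum of the Lipschitz constants of $\nabla H$ on neighbourhoods of $b$. If $L$ were bounded on a punctured ball around $0$, then $\nabla H$, being continuous, would be Lipschitz on that ball. Hence there are nonzero $b_l\to0$ with $L(b_l)\to\infty$. Passing to a subsequence, let $-b_l/\|b_l\|\to e$.

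\emph{One block.} For $\sigma\in(0,1]$ and $r>0$, define the open set
\[
O(\sigma,r)=\big\{x\in\Omega:\ 0<\|x\|<r,\ \big\|e+x/\|x\|\big\|<\sigma\big\}.
\]
Put $\Lambda=4/\sigma$. Choose $b_l\in O(\sigma,r)$ with $L(b_l)>36\Lambda/\sigma^2$, and a ball $B\subseteq O(\sigma,r)$ around it. We claim that $B$ contains a segment $[a,a+Te']$ with $T>0$, $\|e'\|=1$ and $\|e'-e\|\le\sigma$, such that
\begin{equation}\label{steep}
\ip{\nabla H(a+Te')-\nabla H(a)}{e'}>\Lambda T.
\end{equation}
Suppose not. On a smaller ball, the Hessians $A\succeq0$ of all sufficiently fine mollifications of $H$ then satisfy $\|A^{1/2}y\|\le\sqrt\Lambda\|y\|$ whenever $\|y-e\|\le\sigma/2$. For any unit vector $q$, taking $y=e$ and $y=e+\sigma q/2$ gives $\frac\sigma2\|A^{1/2}q\|\le3\sqrt\Lambda$. Thus $\|A\|\le36\Lambda/\sigma^2$. Letting the mollification parameter tend to zero contradicts the choice of $b_l$.

By \eqref{steep}, the function $s\mapsto\ip{\nabla H(a+se')}{e'}-\Lambda s$ attains its minimum over $[0,T]$ before $T$. Move $a$ to this minimiser and shorten $T$ accordingly. Integration gives
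\[
D_H(a+s'e',a)\ge2s'^2/\sigma\qquad(0\le s'\le T).
\]
Set $t_N=T$. Given $t_i>0$, uniform continuity provides $t_{i-1}\in(0,t_i)$ such that
\[
D_H(a+s'e',a+se')>(s'-s)^2/\sigma\qquad(0\le s\le t_{i-1},\ t_i\le s'\le T).
\]
We call the points $a+t_1e',\dots,a+t_Ne'$ a block in $O(\sigma,r)$.

\emph{Joining the blocks.} For $j\ge1$, put $\sigma_j=\min\{1,\eps_{jN}\}$ and let $z_{(j-1)N+1},\dots,z_{jN}$ be a block in $O(\sigma_j,r_j)$, where $r_j\le\sigma_j$ is chosen recursively. The direction from $z_{jN}$ to $0$ is at distance less than $\sigma_j$ from $e$. We take $r_{j+1}<\|z_{jN}\|$ so small that the same holds for the direction from $z_{jN}$ to any point of norm less than $r_{j+1}$. This gives (i). The two segments in (ii) belong to one block and are not adjacent, so (ii) holds too.
\end{proof}

\begin{proposition}\label{p:trap}
In the setting of Theorem~\ref{th:main}, let $\delta_D=0$ and suppose that $\nabla h_1$ is not locally Lipschitz on $\Omega$. Then there are $f_1,\dots,f_n$ making \eqref{problem} regular, and a starting point, with the following property. Every admissible sequence of stepsizes is summable, and the resulting $(\bx^k)$ converges to a point that is not in consensus.
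\end{proposition}

\begin{proof}
Write $H=h_1$. After a translation, $H$ satisfies the hypotheses of Lemma~\ref{l:path}. Let $e$ be the vector given there.

\emph{Step 1: constants.} Put $c=(1-W_{11})/2$, which is positive because $I-W\succeq0$ has kernel $\R\mathbf 1$. Choose $\lambda>0$ so small that $q=\lambda e\in\Omega$ and that $\mu=c\lambda$ satisfies $\mu\tau_0\le1/320$. Set
\[
\eta=10^{-3},\qquad N=400,\qquad B_m=4\exp(-\eta m),\qquad\kappa=\frac\eta{10}\min\Big\{1,\lambda,\frac{\beta\eta}\mu\Big\}.
\]
By continuity of $\nabla H$, there is a nondecreasing $\chi\colon(0,1]\to(0,1]$ such that $\|x\|\le\chi(s)$ implies $x\in\Omega$ and $\|\nabla H(x)-\nabla H(0)\|\le\kappa s$. Let $\psi(s)=\kappa\int_0^sr\chi(r)\,dr$. For $0\le s'<s\le1$,
\begin{equation}\label{psi}
0<\psi(s)-\psi(s')\le\kappa s(s-s'),\qquad2\psi(s)\le\chi(s).
\end{equation}
Apply Lemma~\ref{l:path} with
\[
\eps_m=\min\Big\{\frac{\eta B_m}{48},\ \frac{\beta B_m}{320\mu},\ \psi\Big(\frac{B_m}8\Big)\Big\},
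\]
and put $S=\{0\}\cup\bigcup_mS_m$. Since $\ip{e_m}e\ge1/2$ and $z_m\to0$, we have $\sum_m\ell_m<\infty$ and
\begin{equation}\label{cone}
\|x\|\le-2\ip xe\qquad(x\in S).
\end{equation}

\emph{Step 2: the nonsmooth terms.} Define the convex Lipschitz function
\[
\phi(y)=\ip{z_1}y+\sum_{m\ge1}\ell_m\max\{0,B_m+\ip{e_m}y\}+\lambda\max\{0,\ip ey\}.
\]
By dominated convergence, its directional derivatives can be computed termwise. Hence $\partial\phi(-\xi)$ consists of the points $z_1+\sum_mt_m\ell_me_m+t_\infty q$ whose coefficients lie in $[0,1]$ and obey
\[
t_m=\begin{cases}1&\text{if }\ip{e_m}\xi<B_m,\\0&\text{if }\ip{e_m}\xi>B_m,\end{cases}\qquad t_\infty=\begin{cases}1&\text{if }\ip e\xi<0,\\0&\text{if }\ip e\xi>0.\end{cases}
\]
We need two consequences.
\begin{enumerate}[(P1)]
\item Every $x\in S\cup\{q\}$ lies in $\partial\phi(-\xi)$ for some $\xi$ with $\|\xi\|\le4$.
\item Let $x\in\partial\phi(-\xi)$, $\|\xi\|\le12$ and $\sigma=\ip e\xi$. If $\sigma\le0$, then $x\in[0,q]$. If $\sigma>0$, then $x\in S$. If $0<\sigma\le3$, then $x\in S_m$ for some $m$ with $|\log(\sigma/B_m)|\le\eta$, and $\|x\|\le\psi(\sigma/6)$.
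\end{enumerate}
For (P1), take $\xi=0$ if $x=0$, $\xi=-e$ if $x=q$, and $\xi=B_me_m$ if $x\in S_m$. The last choice works because $\ip{e_{m'}}{e_m}\ge1-2\eps_1^2>\exp(-\eta)$ for all $m'$. For (P2), note that $|\ip{e_m}\xi-\sigma|\le\eta B_m/4$, and that the intervals $[(1-\eta/4)B_m,(1+\eta/4)B_m]$ are disjoint. If $\sigma\le0$, all $t_m$ equal $1$. If $\sigma>0$, let $m$ be the largest index with $\sigma\le(1+\eta/4)B_m$. The earlier coefficients are then $1$ and the later ones are $0$. So $x\in S_m$, $|\log(\sigma/B_m)|\le\eta$ and $\|x\|\le\psi(B_m/8)\le\psi(\sigma/6)$. If no such index exists, then $\sigma>3$ and $x=z_1$.

Now set
\[
f_1=\phi^*+\ip{e+\tau_0cq-\nabla H(0)}{\cdot},\qquad f_i=\iota_{\{q\}}\quad(i\ge2).
\]
By (P1), $0\in\dom f_1$ and $\partial f_1(q)\ne\varnothing$. Since $\partial f_2(q)=\R^d$, the problem is regular, with solution $q$. Start from $x_1^1=0$ and $x_i^1=q$ for $i\ge2$. Only agent~1 moves, and we drop its index. Then $w^k=c(x^k-q)$, $u^1=-\tau_0cq$ and
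\[
x^{k+1}=\prox_{\beta\tau_k\phi^*}(x^k-\beta\tau_k\zeta^k),\qquad\zeta^k=e+u^k-u^1+\tau_kw^k+\nabla H(x^k)-\nabla H(0).
\]
Equivalently, $x^{k+1}\in\partial\phi(-\xi^k)$ with $\xi^k=\zeta^k+(x^{k+1}-x^k)/(\beta\tau_k)$.

\emph{Step 3: short steps follow the path.} Fix admissible stepsizes and put
\[
a_k=-\ip{x^k}e,\qquad s_k=1+\ip{u^k-u^1}e,\qquad\text{so that}\qquad s_{k+1}=s_k-\tau_k(\mu+ca_{k+1}).
\]
Thus $s_k$ measures the dual progress still needed before agent~1 can pass $0$. When $s_k>0$, let $A_k=\mu\tau_k/s_k$. Consider the statement
\[
(I_k):\qquad0<s_k\le1,\quad x^k\in S,\quad a_k\le\psi(s_k),
\]
which is true for $k=1$. Suppose that $(I_l)$ and $A_l\le1/20$ hold for all $l\le k$. We claim that $(I_{k+1})$ holds, that
\begin{equation}\label{clock}
0.9s_k\le s_{k+1}\le(1-A_k)s_k,
\end{equation}
and that
\begin{equation}\label{locate}
A_k\ge\eta\quad\Longrightarrow\quad x^{k+1}\in S_m\text{ for some $m$ with }|\log(s_{k+1}/B_m)|\le2\eta.
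\end{equation}

For $l\le k$, \eqref{psi} and \eqref{cone} give $0\le a_l\le\kappa$, $\|w^l\|\le2\mu$ and $\|\nabla H(x^l)-\nabla H(0)\|\le\kappa s_l$. Also $\mu\sum_{l=1}^k\tau_l\le1-s_k+A_ks_k\le1$. Hence $\|\zeta^k\|\le4$. By (P1) and nonexpansiveness,
\begin{equation}\label{speed}
\|x^{k+1}-x^k\|\le8\beta\tau_k,
\end{equation}
so $\|\xi^k\|\le12$ and (P2) applies. With $\sigma=\ip e{\xi^k}$, and using $c\kappa\le\eta\mu/10$, we have
\begin{equation}\label{sigma}
\sigma=\ip e{\zeta^k}+\frac{a_k-a_{k+1}}{\beta\tau_k},\qquad\big|\ip e{\zeta^k}-(1-A_k)s_k\big|\le\tau_kca_k+\kappa s_k\le\frac\eta5s_k.
\end{equation}
If $\sigma\le0$, then (P2) gives $a_{k+1}\le0\le a_k$, and \eqref{sigma} gives $\sigma>0$. So in fact $\sigma>0$ and $x^{k+1}\in S$.

If $\sigma\le3s_k$, then $a_{k+1}\le\psi(s_k/2)$ by (P2). If $\sigma>3s_k$, then $a_{k+1}\le a_k-\beta\tau_ks_k$ by \eqref{sigma}. In both cases $0\le a_{k+1}\le\psi(s_k)\le\kappa$, whence
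\begin{equation}\label{clock2}
0\le(1-A_k)s_k-s_{k+1}\le\eta\mu\tau_k/10.
\end{equation}
This proves \eqref{clock}, and it proves $(I_{k+1})$ in the first case. In the second case, \eqref{psi} gives
\[
\psi(s_{k+1})\ge\psi(s_k)-2\kappa\mu\tau_ks_k\ge a_k-\beta\tau_ks_k\ge a_{k+1}.
\]
Finally, if $A_k\ge\eta$, then $|a_k-a_{k+1}|/(\beta\tau_k)\le\kappa\mu s_k/(\beta A_k)\le\eta s_k/10$. With \eqref{sigma} and \eqref{clock2}, this yields $|\sigma-s_{k+1}|\le\eta s_{k+1}/2$. Now \eqref{locate} follows from (P2).

\emph{Step 4: all steps are short.} Suppose that $k$ is the first index with $A_k>1/20$. By Step~3, $(I_l)$ holds for $l\le k$. From \eqref{clock} and $\theta_{l+1}\le(1+\sqrt5)/2$ we get $A_{l+1}\le2A_l$ for $l<k$. Since $A_1\le2\mu\tau_0\le1/160$, it follows that $k\ge5$. It also follows that $A_{k-4}>1/320>\eta$, and that $A_l>1/160$ for $k-3\le l<k$.

By \eqref{locate}, for $k-3\le l\le k$ there is an index $m_l$ with $x^l\in S_{m_l}$ and $|\log(s_l/B_{m_l})|\le2\eta$. For $k-3\le l<k$, \eqref{clock} gives $1/160\le\log(s_l/s_{l+1})\le1/9$, and therefore
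\[
2\le m_{l+1}-m_l\le116.
\]
The intervals $[m_{k-3},m_{k-2}]$ and $[m_{k-1},m_k]$ are disjoint, and they lie in an interval of length less than $N$. So one of them, say $[m_l,m_{l+1}]$, contains no multiple of $N$. Lemma~\ref{l:path}(ii) and the test \eqref{dtest} at iteration $l$ now give
\[
\tau_l<\frac{\eps_{m_l}}\beta\le\frac{B_{m_l}}{320\mu}\le\frac{s_l}{160\mu}.
\]
This contradicts $A_l>1/160$.

Thus $(I_k)$ holds for all $k$, and $\sum_{k\ge1}\tau_k\le1/\mu$. By \eqref{speed}, $(x^k)$ converges. Since $\ip{x^k}e\le0$, its limit is at distance at least $\lambda$ from $q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Corollary~\ref{c:dist} gives sufficiency of the stated conditions, and (a) trivially implies (b). In view of Proposition~\ref{p:trap}, it remains to show that (b) fails, for any $\delta_D$, when some $h_i$ is not essentially smooth. Let this function be $h_1$.

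By Lemma~\ref{l:roc}(i), there are $\bar x\notin\Omega$ and $g\in\partial h_1(\bar x)$. Take $q\in\Omega$ and write $\bar x=q+\lambda e$ with $\|e\|=1$ and $\lambda>0$. If $t\ge0$ and $q+te\in\Omega$, then $t<\lambda$ by convexity of $\Omega$, and $\ip{\nabla h_1(q+te)}e\le\ip ge$ by monotonicity. With $c=(1-W_{11})/2$, set
\[
M=1+\ip ge+c\lambda(\lambda/\beta+\bar\tau),\qquad f_1=\iota_{q+\R e}-M\ip e\cdot,\qquad f_i=\iota_{\{q\}}\quad(i\ge2).
\]
This problem is regular, with unique solution $q$. Start all agents at $q$, take admissible stepsizes, and write $x_1^k=q+t_ke$. Suppose that $t_l\ge\beta\sum_{1\le j<l}\tau_j$ for all $l\le k$, as is true for $k=1$. Then $\sum_{1\le j<k}\tau_j<\lambda/\beta$, so $\ip{u_1^k+\tau_kw_1^k}e\le c\lambda(\lambda/\beta+\bar\tau)$. By \eqref{dist}, $t_{k+1}\ge t_k+\beta\tau_k$. Hence $(t_k)$ increases strictly from $0$, and $x_1^k\not\to q$.
\end{proof}

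\begin{remark}
We note two points about Proposition~\ref{p:trap}.
\begin{enumerate}
\item The problem is fixed before the stepsizes are chosen. On it, any procedure that seeks admissible stepsizes either fails to return one or converges to a non-solution. This includes procedures with full knowledge of the data.
\item The proof does not use the cap $\bar\tau$. It uses the test only through $x_1^{k+1}\in\Omega$ and $\beta\tau_kD_h(\bx^{k+1},\bx^k)\le\|\bx^{k+1}-\bx^k\|^2$. It therefore also covers the linesearch of \cite{MP}, which estimates $\|K\|$. By \eqref{bregman}, it covers the test $\beta\tau_k\|\nabla h(\bx^{k+1})-\nabla h(\bx^k)\|\le\|\bx^{k+1}-\bx^k\|$ as well.
\end{enumerate}
\end{remark}

\subsection{The threshold for smooth problems}

From now on, $\delta_D=0$. A \emph{modulus} is a continuous, concave, nondecreasing function $\omega\colon[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Let $\mathcal C_\omega$ be the class of essentially smooth $H\in\mathcal D(\R^d)$ such that, for each compact $C\subseteq\inte\dom H$, there is $L$ with
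\[
\|\nabla H(x)-\nabla H(x')\|\le L\,\omega(\|x-x'\|)\qquad(x,x'\in C).
\]
The exponent $1/2$ has a simple origin. Suppose that $\bx^k$ nearly minimises the Lagrangian but is not in consensus. Over a total stepsize $\eps$, the dual variable moves by order $\eps$, while $\bx^k$ moves by order $\eps^2$. The gradients can offset the dual drift only if $\omega(\eps^2)$ is at least of order $\eps$. We first show that they can then offset it forever.

\begin{proposition}\label{p:holder}
Let $0<\nu\le1/2$, $d=1$ and $f_1=\dots=f_n=0$. For every $W$ and all parameters, there is a regular problem, with real-valued $h_i$ whose derivatives are globally $\nu$-H\"older, and a starting point with the following property. Every linesearch terminates, and $(\bx^k)$ converges to a point that is not in consensus. For $n=2$, this holds on a nonempty open set of starting points.
\end{proposition}

\begin{proof}
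Let $b$ be a unit eigenvector of $(I-W)/2$ with eigenvalue $c>0$, so that $b\perp\mathbf 1$. For $a>0$ and $\vartheta\in\R$, put
\[
h_i(x)=\frac{b_i^2}{1+\nu}\Big|\frac x{b_i}-a\Big|^{1+\nu}-\vartheta b_ix\quad\text{if }b_i\ne0,\qquad h_i=0\quad\text{otherwise}.
\]
The sum is coercive, so the problem is regular. Consider states $x_i^k=b_i(a+z_i)$ and $\bu^k=(\vartheta-s)b$ with $z_i>0$, where the $z_i$ are required to be equal if $n>2$. Then $\bw^k=wb$ with $w=c(a+\sum_ib_i^2z_i)$. A step of size $\tau$ preserves this form, and reads
\[
z_i^+=z_i-\beta\tau(z_i^\nu-s+\tau w),\qquad s^+=s-\tau w^+.
\]
Choose $\eps\in(0,\nu/2)$ such that $E=(1+\eps)^{1/\nu}$ satisfies $\delta:=\delta_LE<1$. We show that the region
\begin{equation}\label{region}
0<s<\bar s,\qquad Z<z_i<EZ\ \text{ for all }i,\qquad\text{where }Z=s^{1/\nu},
\end{equation}
is invariant if $a$ is small enough, and $\bar s\in(0,1)$ is then small enough. In this region $Z\le s^2$, and we may assume $w\le2ca$. Since $z_i^\nu>s$, the quantity $g$ in \eqref{reject} has a positive limit as $t\downarrow0$, so the linesearch terminates.

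\emph{The accepted stepsize.} For some $i$ with $b_i\ne0$, the $i$th summand in \eqref{dtest} is nonpositive. Put $\ell=z_i-z_i^+>0$. On $[z_i^+,z_i]$, the second derivative of $|z|^{1+\nu}/(1+\nu)$ is almost everywhere at least $\nu\max\{z_i,\ell\}^{\nu-1}$. Hence $\nu\beta\tau\le\delta_L\max\{z_i,\ell\}^{1-\nu}$. If $\ell>z_i$, then $z_i^\nu-s<\eps\ell^\nu$. Since $1\le1/(1-\nu)\le2$, we would get
\[
\ell=\beta\tau(z_i^\nu-s)+\frac w\beta(\beta\tau)^2\le\Big(\frac\eps\nu+\frac{2ca}{\beta\nu^2}\max\{1,\beta\bar\tau\}\Big)\ell,
\]
which is false for small $a$. Thus $\ell\le z_i$, and
\begin{equation}\label{tau}
\nu\beta\tau\le\delta Z^{1-\nu}=\delta Z/s,\qquad y:=\tau w/s\le2ca/(\beta\nu).
\end{equation}

\emph{Invariance.} By \eqref{tau}, the map $z\mapsto z-\beta\tau z^\nu$ is strictly increasing on $[Z,\infty)$. Evaluating it at $Z$ and $EZ$ gives, for every $i$,
\[
Z(1-\delta y/\nu)\le Z-\beta\tau^2w<z_i^+<EZ-\beta\tau\eps s.
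\]
For small $a$ we have $y<\nu$. Then $0<z_i^+<z_i$, $ca\le w^+\le w$ and $0<s^+<s$. The mean value theorem shows that $Z^+=Z(1-yw^+/w)^{1/\nu}$ satisfies
\[
Z\Big(1-\frac y\nu\Big)\le Z^+\le Z\Big(1-\frac y\nu\cdot\frac{w^+}w(1-y)^{1/\nu-1}\Big).
\]
For small $a$, and then small $\bar s$, we have $(w^+/w)(1-y)^{1/\nu-1}\ge\delta$. Hence $Z^+<z_i^+$. Also $EZy/\nu\le E\tau ws/\nu\le\beta\tau\eps s$ once $2caE\le\nu\beta\eps$. Hence $z_i^+<EZ^+$, and \eqref{region} is invariant.

Pick a state in \eqref{region}. The choice $\vartheta=s+\tau_0w$ makes it the state at $k=1$. For $n=2$ and this $\vartheta$, membership in \eqref{region} is an open condition on $\bx^1$. The $z_i$ decrease and stay positive, so $\bx^k$ converges to a point $\bar\bx$ with $\ip b{\bar\bx}\ge a$. Since $b\perp\mathbf 1$, this point is not in consensus.
\end{proof}

\begin{theorem}[Sharp modulus of continuity]\label{th:half}
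Let $f_1=\dots=f_n=0$, $\delta_D=0$, $\rho\in[1/2,1)$ and $\alpha_k=\sqrt{1+\gamma\theta_{k-1}}$. For any $W$, $d$ and modulus $\omega$, the following are equivalent.
\begin{enumerate}[(a)]
\item The distributed algorithm succeeds from every starting point on every regular problem with $h_1,\dots,h_n\in\mathcal C_\omega$.
\item $\liminf_{s\downarrow0}\omega(s)/\sqrt s=0$.
\end{enumerate}
In particular, locally $\nu$-H\"older gradients guarantee success if and only if $\nu>1/2$.
\end{theorem}

\begin{proof}
If (b) fails, then $\sqrt s/\omega(s)$ is bounded on bounded subsets of $(0,\infty)$. The functions of Proposition~\ref{p:holder} with $\nu=1/2$, applied to the first coordinate, then lie in $\mathcal C_\omega$. So (a) fails.

Assume (b), and choose $\eps_j\downarrow0$ with $\omega(\eps_j^2)=o(\eps_j)$. Below, $\eps=\eps_j$, and all asymptotic notation refers to $j\to\infty$. By concavity, $\omega(s)/s$ is nonincreasing, and $\omega(M\eps^2)=o(\eps)$ for each fixed $M$. Put $\br^k=\nabla h(\bx^k)+\bu^k$. Then
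\begin{equation}\label{res}
\bx^k(t)=\bx^k-\beta t(\br^k+t\bw^k),\qquad\br^{k+1}=\br^k+\tau_k\bw^{k+1}+\nabla h(\bx^{k+1})-\nabla h(\bx^k).
\end{equation}

\emph{Step 1: rejections at scale $\eps$.} Suppose that $t$ is rejected, and that $\bx^k$ and $\bx^k(t)$ lie in a fixed compact subset of $\prod_i\Omega_i$. By \eqref{reject}, the number $\sigma=\|\br^k+t\bw^k\|$ satisfies $\delta_L\sigma<2L\omega(\beta t\sigma)$, with $L$ depending only on that set. If $t\le M\eps$ and $\sigma\ge\eta\eps$ for fixed $M,\eta>0$, then
\[
\frac{\delta_L}{2L}<\frac{\omega(\beta M\eps\sigma)}\sigma\le\frac{\omega(\beta M\eta\eps^2)}{\eta\eps}\to0,
\]
which is impossible for large $j$. Thus, uniformly in $k$,
\begin{equation}\label{small}
t=O(\eps)\text{ is rejected}\quad\Longrightarrow\quad\br^k+t\bw^k=o(\eps).
\end{equation}

\emph{Step 2: termination.} If the linesearch at iteration $k$ never stopped, it would reject a trial in $[\eps_j,\eps_j/\rho)$ for every large $j$. Then \eqref{small} would give $\br^k=\bw^k=0$, in which case the first trial passes. So every linesearch terminates.

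\emph{Step 3: the last crossing of scale $\eps$.} Suppose that the algorithm does not succeed. By Lemma~\ref{l:crit}, $\tau_k\to0$ and
\begin{equation}\label{away}
\liminf_k\big(\|U\bx^k\|+\beta\|\br^k+\tau_k\bw^k\|\big)>0.
\end{equation}
By Lemmas~\ref{l:energy} and~\ref{l:compact}, $(\br^k)$ and $(\bw^k)$ are bounded, and \eqref{small} applies at all iterations.

For large $j$, let $k=k_j$ be the largest index with $\tau_{k-1}\ge\eps$. Then $k_j\to\infty$, and $\tau_l<\eps$ for all $l\ge k$. The first trial at iteration $k$ is at least $\tau_{k-1}$, so some $t\in[\eps,\eps/\rho)$ is rejected. Hence $\br^k=-t\bw^k+o(\eps)$. By \eqref{away}, $\|U\bx^k\|$ is bounded away from zero. Since $U$ is injective on its range, so is $\|\bw^k\|=\|U^2\bx^k\|$.

By \eqref{small}, neither $\rho t$ nor $t/\rho$ can be rejected at iteration $k$. So $t$ is the first trial, $\tau_k=\rho t$ and $\theta_k\ge\rho$.

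\emph{Step 4: the stepsize recovers.} Fix $J$ with $\rho(1+\gamma)^{(J-1)/2}\ge1$. If $\br^l=O(\eps)$ for some $l\ge k$, then $\bx^{l+1}-\bx^l=O(\eps^2)$, and the gradient changes by $o(\eps)$. Induction in \eqref{res} therefore gives, for $k\le l\le k+J$,
\[
\bw^l=\bw^k+O(\eps^2),\qquad\br^l=(\tau_k+\dots+\tau_{l-1}-t)\bw^k+o(\eps).
\]
For $k<l\le k+J$, let $t_l$ be the first trial at iteration $l$. Since $\alpha_l\tau_{l-1}<2\eps<\bar\tau$ for large $j$, we have $t_l=\alpha_l\tau_{l-1}$. Suppose that the first trials passed at iterations $k+1,\dots,l-1$. Then $t_l\ge t_{k+1}\ge\rho t\sqrt{1+\gamma\rho}$, and
\[
\br^l+t_l\bw^l=c_l\bw^k+o(\eps),\qquad c_l\ge\big(\rho+\rho\sqrt{1+\gamma\rho}-1\big)t.
\]
The factor in brackets is positive because $\rho\ge1/2$. By \eqref{small}, $t_l$ passes too. Consequently $\theta_{k+1}\ge1$, and $\theta_l\ge\sqrt{1+\gamma}$ for $k+2\le l\le k+J$. This gives $\tau_{k+J}\ge\rho\eps(1+\gamma)^{(J-1)/2}\ge\eps$, contradicting the choice of $k$.
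\end{proof}

\section{Examples}\label{s:ex}

\subsection{Likelihoods and entropies}

Consider the Poisson loss $\sum_j(\ip{a_j}x-y_j\log\ip{a_j}x)$, with $y_j>0$ and nonempty domain, and the information matrix loss $\tr(XY)-\log\det X$. Consider also the entropies $\sum_jx_j\log x_j$ and $\tr(X\log X)$. All four are essentially smooth and twice continuously differentiable on the interiors of their domains. Corollary~\ref{c:dist} applies to every regular problem built from them, with $\delta_D=0$. No background term or auxiliary constraint is needed to keep the iterates away from the boundary.

\subsection{Power losses}

Let $1<p<2$, and use the parameters of Theorem~\ref{th:half}. That theorem guarantees success for the regression losses $h_i(x)=\|A_ix-b_i\|_p^p$ whenever $p>3/2$. We show that this depends both on summing the test over the agents and on the absence of nonsmooth terms.

Consider the scalar iteration $z_{k+1}=z_k-\beta\tau_k\operatorname{sign}(z_k)|z_k|^{p-1}$. Suppose that $z_k\ne0$ and that $\tau_k$ passes the test for $|z|^p/p$. Then $|z_{k+1}|^p\le|z_k|^p(1-\frac p2\beta\tau_k|z_k|^{p-2})$. Raising this to the power $(2-p)/p\in(0,1)$ gives
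\begin{equation}\label{scalar}
|z_{k+1}|^{2-p}\le|z_k|^{2-p}-\tfrac{2-p}2\beta\tau_k.
\end{equation}
Backtracking can generate only countably many finite strings of stepsizes, and each scalar update is finite-to-one. So $z_k$ never vanishes, except for countably many $z_1$. For all other $z_1$, \eqref{scalar} yields $\sum_{k\ge1}\tau_k=O(|z_1|^{2-p})$. Take such a $z=z_1$ close to $0$, with $d=2$ and $h_i(x)=\|x\|_p^p/p$.
\begin{enumerate}
\item In the second linesearch of \cite[Section~4.2]{ADT}, each agent backtracks on its own summand of \eqref{dtest}, and the smallest stepsize is used. Take $f_i=0$ and a path of three agents, with $W$ invariant under exchanging the two ends. Start at $(1,z)$, $(0,z)$ and $(-1,z)$. By symmetry, the middle agent is at $(0,z_k)$ and performs the scalar test. By convexity, the stepsizes passing this test form an interval with left endpoint $0$, so \eqref{scalar} holds for the common stepsize. The first coordinates then move by only $O(|z|^{2-p})$, and consensus is never approached. This linesearch thus fails for every $p<2$, while the summed test succeeds on the same problem for $p>3/2$.
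\item Take $n=2$ and the summed test. Let $f_1(x)=M|x_{(1)}-1|$ and $f_2(x)=M|x_{(1)}+1|$, where $x_{(1)}$ is the first coordinate. Start at $(1,z)$ and $(-1,z)$. For large $M$, the first coordinates do not move as long as the previous stepsizes $\tau_1,\tau_2,\dots$ sum to at most $1$. During that time, \eqref{dtest} is the scalar test. By \eqref{scalar}, the first coordinates therefore stay at $\pm1$ forever. Polyhedral $f_i$ thus suffice for failure with any $p<2$.
\end{enumerate}

\section{Concluding remarks}\label{s:end}

Local Lipschitz continuity was introduced in \cite{ADT} as a sufficient condition for the linesearch version of PG-EXTRA. We have shown that, imposed on the interior of the domain and combined with essential smoothness, it characterises the functions that the method can handle. For smooth problems the boundary lies at the H\"older exponent $1/2$. With a dual term in the test, only essential smoothness is required.

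Two limitations remain. The sufficiency part of Theorem~\ref{th:half} uses $\rho\ge1/2$ and the largest permitted growth factor, and we make no claim for other parameters. Also, Lemma~\ref{l:compact} relies on compactness of the unit sphere, so its validity in infinite dimensions is left open.

\end{document}
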